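\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}

\title[The continuous magneto-elastic micro-swimmer]{\bf Local Controllability of the Continuous Magneto-Elastic Micro-Swimmer: the Role of the Two Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The two-link magneto-elastic swimmer is in general not small-time locally controllable (STLC), but fields of a sufficient finite strength do control it locally in small time. We study the planar flexible filament that link models approximate, which obeys a nonlinear fourth-order PDE with anisotropic drag. If the magnetizations at its two ends have different moduli, no bound on the field is large enough: starting from a straight state, it can only swim one way along its axis for a short time. If the magnetization is symmetric or antisymmetric near the ends and satisfies a spectral non-degeneracy condition, every state close to a straight one can be steered exactly to every nearby straight state. The time and the field can be arbitrarily small, and the field can keep a fixed direction. For filaments made of two or more uniformly magnetized segments, this decides STLC for almost every position of the junctions.
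\end{abstract}

\maketitle

\section{Model of the magneto-elastic filament}

The swimmer of \cite{GP,GLMP} consists of two rigid magnetized links joined by a spring. Chains of such links are coarse models of a flexible filament \cite{ADGZ,ALLM}, and we consider the filament itself. It is an inextensible planar curve $r(t,s)$, $s\in[0,1]$, with tangent $r_s=\tau(\theta)=(\cos\theta,\sin\theta)$ and normal $\nu=(-\sin\theta,\cos\theta)$. Resistive force theory and the balance of moments give
\begin{equation}\label{phys}
\begin{gathered}
r_t=n_s+(\rho-1)(\tau\cdot n_s)\,\tau,\qquad
\theta_{ss}+\nu\cdot n+m\,\nu\cdot H=0,\\
n=0\ \text{ and }\ \theta_s=0\quad\text{at } s=0,1,
\end{gathered}
\end{equation}
where:
\begin{itemize}
\item $n$ is the contact force, and the units make the length, the bending stiffness and the transversal drag constant $\eta$ equal to $1$;
\item $\rho=\eta/\xi>0$, where $\xi$ is the longitudinal drag constant;
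\item the magnetization is $m(s)\tau$, where $m$ is a function of bounded variation, with end values
\[M_0=m(0^+),\qquad M_1=m(1^-);\]
\item the control is the uniform magnetic field $H(t)=(h(t),u(t))$, written in a fixed frame $(e_1,e_2)$.
\end{itemize}
For $H=0$ these are the classical equations of elastohydrodynamics, studied in \cite{MO,ALLM}. The state is $z=(X,\theta)$, where $X=(x,y)=\int_0^1r\dd s$ is the center and
\[\theta\in\Theta=\{\theta\in H^2(0,1):\ \theta_s(0)=\theta_s(1)=0\}.\]
Integrals without bounds or variable are over $s\in(0,1)$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(0,1)$.

\subsection*{Beam modes}
Let $A=\partial_s^4$, with the conditions $\varphi''=\varphi'''=0$ at both ends. Its orthonormal eigenbasis is classical. It consists of $\varphi_0=1$ and $\varphi_1=\sqrt3(2s-1)$, with $\lambda_0=\lambda_1=0$, and, for $k\geqslant2$, of
\begin{equation}\label{modes}
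\varphi_k=\cosh\beta_ks+\cos\beta_ks-\sigma_k(\sinh\beta_ks+\sin\beta_ks),\qquad\lambda_k=\beta_k^4 .
\end{equation}
Here $\beta_2<\beta_3<\cdots$ are the positive roots of $\cos\beta\cosh\beta=1$, and $\sigma_k=(\cosh\beta_k-\cos\beta_k)/(\sinh\beta_k-\sin\beta_k)$. One has
\begin{equation}\label{asym}
\beta_k>4.7,\qquad|\beta_k-(k-\tfrac12)\pi|\leqslant3e^{-\beta_k},\qquad|1-\sigma_k|\leqslant3e^{-\beta_k}.
\end{equation}
For all $k\geqslant1$, $\|\varphi_k^{(j)}\|_\infty\leqslant C_jk^j$ and $\varphi_k(1-s)=(-1)^k\varphi_k(s)$.

For $k\geqslant1$, the function $\zeta_k(s)=\int_0^s\varphi_k$ vanishes at both ends, and $\varphi_k'''=\lambda_k\zeta_k$. Expanding a primitive of $\theta$ gives
\begin{equation}\label{norms}
\theta=\sum_{k\geqslant1}a_k\varphi_k',\quad a_k=-\langle\theta,\zeta_k\rangle,\qquad
\|\theta\|_{H^1}^2\simeq\sum k^4a_k^2,\quad\|\theta\|_{H^2}^2\simeq\sum k^6a_k^2 ,
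\end{equation}
and $\Theta$ is exactly the set where the last sum is finite. Indeed, $D(A^{1/2})=H^2$ and, by interpolation, $D(A^{3/4})=\{\varphi\in H^3:\varphi''\in H^1_0\}$.

\subsection*{The control system}
Since $m$ and $H$ may jump, we put \eqref{phys} in weak form. Write $n=\Lambda\tau+N\nu$, so that
\begin{equation}\label{N}
N=-\theta_{ss}-m\,\nu\cdot H .
\end{equation}
The components of $r_t$ along $\tau$ and $\nu$ are $v_\parallel=\rho(\Lambda_s-\theta_sN)$ and $v_\perp=N_s+\theta_s\Lambda$. The identity $r_{ts}=\theta_t\nu$ reads
\[\partial_sv_\parallel=\theta_sv_\perp,\qquad\theta_t=\partial_sv_\perp+\theta_sv_\parallel .\]
The first equation determines the tension $\Lambda\in H^1_0$ through
\begin{equation}\label{tension}
\int\bigl(\rho\Lambda_s\psi_s+\theta_s^2\Lambda\psi\bigr)=\int N\bigl((1+\rho)\theta_s\psi_s+\theta_{ss}\psi\bigr)\qquad\text{for all }\psi\in H^1_0 .
\end{equation}
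We test the second one against $\zeta_k$, and we integrate $r_t$ over the filament. Integrating by parts with the boundary conditions in \eqref{phys}, we obtain
\begin{equation}\label{sys}
\begin{aligned}
\dot a_k+\lambda_ka_k&=F_k(\theta,H):=\int m(\nu\cdot H)\varphi_k'+\int\theta_s\Lambda\varphi_k-\rho\int\theta_s(\Lambda_s-\theta_sN)\zeta_k,\\
\dot X&=-(\rho-1)\int\theta_s(N\tau+\Lambda\nu).
\end{aligned}
\end{equation}
No term has been neglected. A \emph{trajectory} is a field $H\in L^\infty(0,T;\RR^2)$ together with a curve $z\in C([0,T];\RR^2\times\Theta)$ that satisfies \eqref{sys} in integral form for all $k\geqslant1$. Local existence and uniqueness are proved in Lemma~\ref{lem-wp}.

\section{Local controllability concepts}

A state $(X,\alpha)$ whose angle is a constant $\alpha$ is called \emph{straight}. Straight states are equilibria for $H=0$. System \eqref{sys} is invariant under translations of $X$, under simultaneous rotations of the filament and the field, and under the \emph{mirror symmetry}
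\[(x,y,\theta,h,u)\longmapsto(x,-y,-\theta,h,-u).\]
We may therefore work near $\OO=(0,0)$. Put $\|z\|=|X|+\|\theta\|_{H^2}$.

The next definition is adapted from \cite{GLMP}. As is usual for parabolic equations, which smooth their data, the targets are restricted to equilibria.

\begin{mydef}[STLC($q$) and STLC]
Let $q\geqslant0$. The filament is \emph{STLC($q$)} if, for every $\varepsilon>0$, there is $\delta>0$ with the following property. For every state $z^0$ and every straight state $z^1$ with $\|z^0\|,\|z^1\|\leqslant\delta$, some trajectory on $[0,\varepsilon]$ goes from $z^0$ to $z^1$ with $|H|\leqslant q+\varepsilon$ almost everywhere. It is \emph{STLC} if it is STLC(0).
\end{mydef}

In \cite{GLMP} the field is measured by a sup-norm in a moving frame. That choice affects neither STLC nor the existence of some $q$ for which STLC($q$) holds.

The following notion takes the place of the loops used in \cite{GLMP}. Let $\cU_T$ be the space of smooth functions on $\RR$ supported in $[0,T]$.

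\begin{mydef}[Strokes]
A \emph{stroke at angle $\alpha$} of duration $T$ is a trajectory with $h=0$, $u\in\cU_T$ and $\theta(0)=\theta(T)=\alpha$. Its \emph{displacement} is $X(T)-X(0)$.
\end{mydef}

Strokes at the same angle can be concatenated, and their displacements add. The mirror image of a stroke at angle $0$ is again a stroke at angle $0$.

\section{From two links to a continuum}

Here is what is known for two links, in our notation.

\begin{prop}[\cite{GP,GLMP}]\label{old}
Consider two links with the same length and drag constants, nonzero magnetizations $M_0\neq M_1$, and a spring of stiffness $\kappa$. Assume $\rho\neq1$. This swimmer is STLC($q$), in the sense of \cite{GLMP}, for $q=2\kappa|M_0+M_1|/|M_0M_1|$. It is STLC if and only if $M_0+M_1=0$.
\end{prop}

Results for three links, for two-input ODEs and for a magnetic head are in \cite{Mor,GLMP2,PBG}. All of them are finite-dimensional. The continuous swimmer of \cite{DDM} is controllable, but there the whole shape is the control.

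The obstruction in \cite{GLMP} comes from a drift whose coefficient is a multiple of
\[c_*=(\rho-1)(M_1^2-M_0^2).\]
Our first theorem shows that the same number governs the filament, whatever the magnetization between the ends. In contrast with Proposition~\ref{old}, no bounded field overcomes the drift. We write $\hat u(\omega)=\int_0^Tu(t)e^{-i\omega t}\dd t$.

\begin{thm}[Unbalanced ends]\label{th-neg}
Assume $c_*\neq0$. For every $q>0$ there is $T_q>0$ such that every trajectory on $[0,T]$ with $T\leqslant T_q$, $\theta(0)=0$ and $|H|\leqslant q$ satisfies
\begin{equation}\label{drift}
\frac{x(T)-x(0)}{c_*}\geqslant\frac1{10}\int_\RR\frac{|\hat u(\omega)|^2}{(T^{-2}+\omega^2)^{1/4}}\dd\omega .
\end{equation}
In particular, the filament is not STLC($q$) for any $q\geqslant0$.
\end{thm}

For the positive result, set $b_k=\langle m,\varphi_k'\rangle$ and consider two conditions:
\begin{align}
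&\text{for one choice of sign, } m(1-s)=\pm m(s)\text{ for almost all $s$ near $0$};\tag{S}\label{S}\\
&\text{for some $C>0$, }\ |b_k|\geqslant C^{-1}e^{-Ck^2}\text{ for all }k\geqslant1.\tag{D}\label{D}
\end{align}
Condition \eqref{S} concerns only an arbitrarily small neighborhood of the ends. Condition \eqref{D} says that the field excites every mode, and not too weakly.

\begin{thm}[Balanced ends]\label{th-pos}
Assume $\rho\neq1$, \eqref{S} and \eqref{D}. For every $\varepsilon>0$ and $j\in\mathbb N$ there is $\delta>0$ such that every state $z^0$ can be steered in time $\varepsilon$ to every straight state $z^1$, provided $\|z^0\|,\|z^1\|\leqslant\delta$, by a field with
\[h=0,\qquad u\in\cU_\varepsilon,\qquad\|u\|_{C^j}\leqslant\varepsilon .\]
In particular, the filament is STLC.
\end{thm}

Thus one scalar input straightens the filament and sets its orientation and both coordinates of its center. Neither coordinate moves in the linearized system.

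If $\rho=1$, the center is fixed by \eqref{sys}. The two theorems therefore combine into a characterization.

\begin{cor}\label{cor}
Assume that $m$ is constant near each end and satisfies \eqref{D}. The following are equivalent:
\begin{enumerate}
\item the filament is STLC($q$) for some $q\geqslant0$;
\item it is STLC;
\item it is STLC using only smooth fields parallel to $e_2$;
\item $\rho\neq1$ and $|M_0|=|M_1|$.
\end{enumerate}
\end{cor}

Condition \eqref{D} cannot simply be dropped. If $m(1-s)=m(s)$ on the whole filament, then \eqref{sys} is invariant under $(X,\theta(s))\mapsto(-X,\theta(1-s))$, so by uniqueness the center of an initially straight filament never moves. The condition is, however, generic.

\begin{prop}\label{generic}
\emph{(a)} Let $m_0$ have bounded variation and let $J\neq0$. Then $m=m_0+J\mathbf 1_{(0,s_*)}$ satisfies \eqref{D} for almost every $s_*\in(0,1)$.

\emph{(b)} The magnetization equal to $1$ on $(0,\frac13)$ and to $-1$ on $(\frac13,1)$ satisfies \eqref{D}.
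\end{prop}

Take two or more uniformly magnetized segments, with different magnetizations on adjacent segments. By (a) and Fubini's theorem, Corollary~\ref{cor} applies for almost every position of the junctions. By (b), an explicit STLC swimmer is obtained, when $\rho\neq1$, by reversing a uniform magnetization on one third of the filament at one end.

\section{Expansion around the straight filament}

Throughout, $T\leqslant1$, and $C$ denotes constants depending only on $m$ and $\rho$, unless another dependence is indicated.

\subsection*{Nonlinear terms}
The $\varphi_k$ are uniformly bounded and $m$ has bounded variation. Integration by parts thus gives $|\int mw\varphi_k'|\leqslant C\|w\|_{H^1}$, and in particular $|b_k|\leqslant C$. By \eqref{N} and the Lax--Milgram lemma applied to \eqref{tension},
\[\|N\|_{L^2}\leqslant C(\|\theta\|_{H^2}+|H|),\qquad\|\Lambda\|_{H^1}\leqslant C\|\theta\|_{H^2}\|N\|_{L^2}.\]
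The left side of \eqref{tension} is coercive uniformly in $\theta$, so $(N,\Lambda)\in L^2\times H^1_0$ is Lipschitz on bounded subsets of $\Theta\times\RR^2$. The same then holds for $(F_k)_k\in\ell^\infty$ and for $\dot X$.

For $\|\theta\|_{H^2}\leqslant1$ we claim that
\begin{align}
\sup_k|F_k(\theta,H)-b_ku|&\leqslant C(\|\theta\|_{H^2}+|H|)\,\|\theta\|_{H^1},\label{estF}\\
\bigl|\dot x-(\rho-1)\,u\,\langle m,\theta_s\rangle\bigr|&\leqslant C(\|\theta\|_{H^2}+|H|)\,\|\theta\|_{H^1}^2,\label{estx}\\
|\dot y|&\leqslant C(\|\theta\|_{H^2}+|H|)^3.\label{esty}
\end{align}
For \eqref{estF}, use $\|\nu\cdot H-u\|_{H^1}\leqslant C|H|\,\|\theta\|_{H^1}$ in the first term of $F_k$. The other two terms are at most $C\|\theta_s\|_{L^2}(\|\Lambda\|_{H^1}+\|\theta_s\|_\infty\|N\|_{L^2})$.

For \eqref{estx}, note that $\int\theta_s\theta_{ss}=0$. Hence
\[\dot x=(\rho-1)\Bigl(u\langle m,\theta_s\rangle+\int\theta_s\bigl[m(\nu\cdot H-u)+N(1-\cos\theta)+\Lambda\sin\theta\bigr]\Bigr),\]
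and the bracket has $L^2$ norm at most $C(\|\theta\|_{H^2}+|H|)\|\theta\|_\infty$. Finally, \eqref{esty} follows from $\dot y=-(\rho-1)\int\theta_s(N\sin\theta+\Lambda\cos\theta)$.

\subsection*{Linear terms}
Comparison with an integral gives
\begin{equation}\label{sum}
\sum_{k\geqslant1}\frac{k^i}{(T^{-1}+k^4)^{\gamma}}\leqslant C_{i,\gamma}\,T^{\gamma-(i+1)/4}\qquad(i\geqslant0,\ 4\gamma>i+1).
\end{equation}
Suppose that $\dot w_k+\lambda_kw_k=f_k$, $w_k(0)=0$ and $|f_k(t)|\leqslant f(t)$ for all $k\geqslant1$. By Young's inequality, $\|w_k\|\leqslant C(T^{-1}+k^4)^{-1}\|f\|$, both in $L^2(0,T)$ and in $L^\infty(0,T)$. By \eqref{norms} and \eqref{sum}, $w=\sum w_k\varphi_k'$ satisfies
\begin{equation}\label{duh}
\|w\|_{C([0,T];\Theta)}\leqslant CT^{1/8}\|f\|_{L^\infty},\qquad\|w\|_{L^2(0,T;H^1)}\leqslant CT^{3/8}\|f\|_{L^2}.
\end{equation}
We denote by $\bar\theta=\sum\bar a_k\varphi_k'$ the solution of the linearized system
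\begin{equation}\label{lin}
\dot{\bar a}_k+\lambda_k\bar a_k=b_ku,\qquad\bar\theta(0)=\theta(0).
\end{equation}

\begin{lem}\label{lem-wp}
\emph{(i)} An initial state and a bounded field determine a unique maximal trajectory. If $\theta(0)=0$ and $|H|\leqslant q$, it exists and satisfies $\|\theta\|_{H^2}\leqslant1$ up to a positive time depending only on $q$, $m$ and $\rho$.

\emph{(ii)} There is $\delta_*>0$, independent of $T\leqslant1$, such that the following holds when $\delta:=\|\theta(0)\|_{H^2}+\|H\|_{L^\infty}\leqslant\delta_*$. The trajectory exists on $[0,T]$, depends continuously on $(\theta(0),H)\in\Theta\times L^\infty$, and satisfies
\begin{gather*}
\sup_t\|\theta\|_{H^2}\leqslant C\delta,\qquad\sup_t\|\theta-\bar\theta\|_{H^2}\leqslant C\delta^2,\\
X(T)-X(0)=(\rho-1)\Bigl(\int_0^Tu\,\langle m,\bar\theta_s\rangle\dd t\Bigr)e_1+\cO(\delta^3).
\end{gather*}
\end{lem}

\begin{proof}
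By \eqref{duh} and the Lipschitz property of $(F_k)$, Duhamel's formula defines a contraction on a ball of $C([0,T];\Theta)$. The admissible $T$ depends only on bounds for the data and on the radius of the ball. This gives (i), continuous dependence, and continuation as long as $\|\theta\|_{H^2}$ stays bounded.

For (ii), let $\|\cdot\|$ be the supremum of the $H^2$ norm up to the current time. Then $\|\bar\theta\|\leqslant C\delta$. As long as $\|\theta\|\leqslant1$, \eqref{estF} and \eqref{duh} give $\|\theta-\bar\theta\|\leqslant C(\|\theta\|+\delta)\|\theta\|$. A continuity argument yields the first two estimates. The third follows from \eqref{estx} and \eqref{esty}.
\end{proof}

\subsection*{The thrust kernel}
Let $c_k=\langle m,\varphi_k''\rangle$, so that $|c_k|\leqslant Ck$, and define
\[K(t)=\sum_{k\geqslant1}b_kc_ke^{-\lambda_kt}\qquad(t>0).\]
This function is analytic, and $|K(t)|\leqslant C(1+t^{-1/2})$. When $\theta(0)=0$, the quadratic part of the displacement is $(\rho-1)Q(u)e_1$, where
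\begin{equation}\label{Q}
Q(u)=\int_0^Tu\,\langle m,\bar\theta_s\rangle\dd t=\frac12\int_0^T\!\!\int_0^TK(|t-t'|)\,u(t)u(t')\dd t\dd t' .
\end{equation}
Both theorems rest on the fact that only the ends contribute to the singularity of $K$ at $t=0$.

\begin{lem}\label{lem-K}
\emph{(i)} The Laplace transform $\widetilde K$ of $K$ satisfies
\[p^{1/2}\widetilde K(p)\longrightarrow M_1^2-M_0^2\qquad\text{as }|p|\to\infty,\ \operatorname{Re}p\geqslant1 .\]

\emph{(ii)} Under \eqref{S}, $K$ is \emph{flat}: it tends to $0$ as $t\to0^+$, and so do all its derivatives.
\end{lem}

We postpone the proof to Section~\ref{sec-rest}.

\section{Unbalanced ends}

\begin{proof}[Proof of Theorem~\ref{th-neg}]
Take $T$ small enough for Lemma~\ref{lem-wp}(i) to apply, and extend $u$ by zero. Let $U^2$ be the integral in \eqref{drift}. With $p=T^{-1}+i\omega$, it equals $\int_\RR|p|^{-1/2}|\hat u|^2\dd\omega$.

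Put $u_\pm=e^{\pm t/T}u$. Then $u_\pm=\psi_\pm(t/T)u$ for two fixed functions $\psi_\pm\in C_c^\infty(\RR)$, and multiplication by $\psi_\pm$ is bounded on $H^{-1/4}(\RR)$. Rescaling time gives
\begin{equation}\label{upm}
\int_\RR|p|^{-1/2}|\hat u_\pm|^2\dd\omega\leqslant CU^2,
\end{equation}
with $C$ independent of $T$.

\smallskip
\emph{Step 1: the quadratic part.} By Plancherel's theorem,
\[Q(u)=\int_\RR u_+\,\bigl((e^{-t/T}K\mathbf 1_{t>0})*u_-\bigr)\dd t=\frac1{2\pi}\int_\RR\widetilde K(p)\,\hat u_-\overline{\hat u_+}\dd\omega .\]
Let $Q_0$ be the form \eqref{Q} with $K$ replaced by $(\pi t)^{-1/2}$, whose Laplace transform is $p^{-1/2}$. The same formula holds for $Q_0$. Since $|p|\geqslant1/T$, Lemma~\ref{lem-K}(i) and \eqref{upm} give
\begin{equation}\label{QQ0}
|Q(u)-(M_1^2-M_0^2)Q_0(u)|\leqslant o(1)\,U^2,
\end{equation}
where $o(1)\to0$ as $T\to0$, uniformly in $u$. The Fourier transform of $|t|^{-1/2}$ is $\sqrt{2\pi}\,|\omega|^{-1/2}$, so
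\begin{equation}\label{Q0}
Q_0(u)=\frac1{2\sqrt2\,\pi}\int_\RR|\omega|^{-1/2}|\hat u|^2\dd\omega\geqslant\frac{U^2}9 .
\end{equation}

\emph{Step 2: the size of the state.} Let $I_ku(t)=\int_0^te^{-\lambda_k(t-t')}u(t')\dd t'$. The Fourier transform of $e^{-t/T}I_ku$ is $\hat u_-/(p+\lambda_k)$, and $|p+\lambda_k|\geqslant(|p|+\lambda_k)/\sqrt2$. By \eqref{upm},
\begin{equation}\label{Ik}
\|I_ku\|_{L^2(0,T)}\leqslant C(T^{-1}+k^4)^{-3/4}\,U .
\end{equation}
Since $\bar a_k=b_kI_ku$, \eqref{norms} and \eqref{sum} give $\|\bar\theta\|_{L^2(0,T;H^1)}\leqslant CT^{1/8}U$.

Set $E=\|\theta\|_{L^2(0,T;H^1)}$ and $w=\theta-\bar\theta$. The modes of $w$ are $I_kf_k$, where $f_k=F_k-b_ku$. By \eqref{estF}, $|f_k(t)|\leqslant C_q\|\theta(t)\|_{H^1}$. Hence \eqref{duh} gives $E\leqslant CT^{1/8}U+C_qT^{3/8}E$. For $T$ small in terms of $q$, we conclude that
\begin{equation}\label{E}
E\leqslant CT^{1/8}U .
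\end{equation}

\emph{Step 3: the remainder.} Let $\check u=u(T-\cdot)$. It has the same norm $U$ as $u$, so it also satisfies \eqref{Ik}. Fubini's theorem and \eqref{sum} give
\begin{align*}
\Bigl|\int_0^Tu\,\langle m,w_s\rangle\dd t\Bigr|&=\Bigl|\sum_kc_k\int_0^Tf_k(t)\,(I_k\check u)(T-t)\dd t\Bigr|\\
&\leqslant C_qEU\sum_k\frac{k}{(T^{-1}+k^4)^{3/4}}\leqslant C_qT^{1/4}EU .
\end{align*}
Together with \eqref{estx} and \eqref{E}, this yields
\[|x(T)-x(0)-(\rho-1)Q(u)|\leqslant C_q\bigl(T^{1/4}EU+E^2\bigr)\leqslant C_qT^{1/4}U^2 .\]
By \eqref{QQ0} and \eqref{Q0}, the left side of \eqref{drift} is at least $(\frac19-o(1)-C_qT^{1/4})U^2$. This proves \eqref{drift} for $T$ small enough.

Consequently, if $\varepsilon\leqslant\min(1,T_{q+1})$ and $|H|\leqslant q+\varepsilon$, none of the straight states $(-\delta c_*e_1,0)$, $\delta>0$, can be reached from $\OO$ in time $\varepsilon$. So STLC($q$) fails.
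\end{proof}

\section{Balanced ends}

The proof of Theorem~\ref{th-pos} uses two lemmas, which are proved after it. The first one controls the angle $\theta$ and ignores the position.

\begin{lem}\label{lem-shape}
Assume \eqref{D} and let $T\in(0,1]$.

\emph{(i)} There is a linear map $L_T:\Theta\to C_c^\infty(0,T)$ such that $u=L_T\theta^0$ steers \eqref{lin} from $\theta^0$ to $0$ in time $T$. For all $j$,
\[\|L_T\theta^0\|_{C^j}\leqslant C_je^{C/T}\|\theta^0\|_{H^2}.\]

\emph{(ii)} There is $\delta_T>0$ with the following property. If $|\alpha|\leqslant1$ and $\delta:=\|\theta^0-\alpha\|_{H^2}\leqslant\delta_T$, then a field with $h=0$ and $u\in\cU_T$ steers the angle in \eqref{sys} from $\theta^0$ to $\alpha$ in time $T$, and
\[\|u\|_{C^j}\leqslant C_{T,j}\,\delta,\qquad|X(T)-X(0)|\leqslant C_T\,\delta^2 .\]
The displacement $X(T)-X(0)$ is a continuous function of $\theta^0$.
\end{lem}

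The second lemma is the key point. When the contributions of the two ends cancel, the thrust takes both signs in arbitrarily short time, even among controls that bring every mode back to zero.

\begin{lem}\label{lem-sign}
Assume \eqref{S} and \eqref{D}, and let $T\in(0,1]$. Then $Q$ takes both positive and negative values on the space of controls $u\in C_c^\infty(0,T)$ that steer \eqref{lin} from $0$ to $0$ in time $T$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th-pos}]
We may assume $\varepsilon\leqslant1$, because the filament can wait at a straight state. Fix $T=\varepsilon/14$. Constants may now depend on $T$ and $j$. The controls built below tend to $0$ in $C^j$ with their parameters, and these parameters are always taken so small that $\|u\|_{C^j}\leqslant\varepsilon$.

\smallskip
\emph{Step 1: approximate motion along the axis.} By Lemma~\ref{lem-sign}, there are $v_\pm\in C_c^\infty(0,T)$ that steer \eqref{lin} from $0$ to $0$ and satisfy $(\rho-1)Q(v_\pm)=\pm1$. Let $|\alpha|\leqslant1$ and let $d\in\RR$ be small. Starting from a straight state of angle $\alpha$, apply
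\[h=0,\qquad u=|d|^{1/2}\,v_{\operatorname{sign}d}/\cos\alpha ,\]
with $u=0$ if $d=0$. In the frame rotated by $\alpha$, this field is $(u\sin\alpha,u\cos\alpha)$. By Lemma~\ref{lem-wp}(ii), $\|\theta(T)-\alpha\|_{H^2}=\cO(|d|)$, and the center has moved by $d\,\tau(\alpha)+\cO(|d|^{3/2})$.

Now straighten the filament with Lemma~\ref{lem-shape}(ii), which moves the center by $\cO(d^2)$. We obtain a stroke at angle $\alpha$, of duration $2T$, whose displacement is continuous in $d$ and satisfies
\begin{equation}\label{Dal}
D_\alpha(d)=d\,\tau(\alpha)+\cO(|d|^{3/2}).
\end{equation}

\emph{Step 2: exact motion along the axis.} Take $\alpha=0$, and follow this stroke by its mirror image. The total displacement is $(2D_0(d)\cdot e_1,\,0)$. By \eqref{Dal} and the intermediate value theorem, there is $d_0>0$ such that each point of $[-d_0,d_0]\times\{0\}$ is the displacement of a stroke at angle $0$ of duration $4T$.

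\smallskip
\emph{Step 3: sideways motion.} For small $\alpha>0$, turn the straight filament from angle $0$ to angle $\alpha$ by Lemma~\ref{lem-shape}(ii), perform the stroke of Step~1, and turn back. This is a stroke at angle $0$ of duration $4T$. Its displacement is $Z_\alpha+D_\alpha(d)$, where $Z_\alpha=\cO(\alpha^2)$ does not depend on $d$.

Fix $\alpha>0$ and an open interval of values of $d$ around $0$ on which $|Z_\alpha+D_\alpha(d)|\leqslant d_0/4$. The second coordinate of this displacement is continuous in $d$. By \eqref{Dal} it is not constant, since $\sin\alpha\neq0$. Its values thus cover an interval of some length $y_0>0$.

Perform one of these strokes, then the mirror image of another one. The second coordinate of the total displacement can be any number in $[-y_0,y_0]$, and the first one has modulus at most $d_0/2$. Adding a stroke from Step~2, we see that each point of
\[\mathcal R=[-d_0/2,d_0/2]\times[-y_0,y_0]\]
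is the displacement of a stroke at angle $0$ of duration $12T$.

\smallskip
\emph{Step 4: conclusion.} Let $z^0=(X^0,\theta^0)$ and $z^1=(X^1,\alpha^1)$ have norm at most $\delta$. Lemma~\ref{lem-shape}(ii) steers $\theta^0$ to $0$, and $0$ to $\alpha^1$, each in time $T$. The corresponding displacements $Z^0$ and $Z^1$ are $\cO(\delta^2)$. For $\delta$ small, $X^1-X^0-Z^0-Z^1$ lies in $\mathcal R$. Insert a stroke with this displacement between the two maneuvers. The resulting trajectory goes from $z^0$ to $z^1$ in time $14T=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-shape}]
(i) We use the moment method of \cite{FR}, with the following consequence of \cite[Thm.~2.1]{CMV}. If positive numbers $\gamma_k$ satisfy $\inf_k(\sqrt{\gamma_{k+1}}-\sqrt{\gamma_k})>0$, then for all $T\leqslant1$ the functions $e^{-\gamma_kt}$ have a biorthogonal family in $L^2(0,T)$, with norms at most $Ce^{C\sqrt{\gamma_k}+C/T}$ and $C$ independent of $k$ and $T$.

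Apply this on $(0,T/2)$ with $\gamma_k=\lambda_k+1$, $k\geqslant1$, and multiply the family by $e^{-t}$. We get functions $\psi_k$ supported in $[0,T/2]$ such that
\[\int_\RR\psi_k(t)e^{-\lambda_lt}\dd t=\delta_{kl},\qquad\|\psi_k\|_{L^2}\leqslant Ce^{Ck^2+C/T}.\]
Fix a probability density $\chi\in C_c^\infty(0,\frac12)$ and put $\chi_T=T^{-1}\chi(\cdot/T)$. Its Laplace transform satisfies $\widetilde\chi_T(\lambda_k)\geqslant e^{-\lambda_kT/2}$. If $a_k^0$ are the modes of $\theta^0$, define
\[(L_T\theta^0)(T-t)=-\sum_{k\geqslant1}\frac{e^{-\lambda_kT}a_k^0}{b_k\,\widetilde\chi_T(\lambda_k)}\,(\psi_k*\chi_T)(t).\]
By \eqref{D}, the $k$-th term has $C^j$ norm at most $C_je^{Ck^2-\lambda_kT/2+C/T}|a_k^0|$. Since $Ck^2\leqslant\lambda_kT/4+C'/T$, the series converges and obeys the stated bound. All terms are supported in one compact subset of $(0,T)$. Biorthogonality gives $\bar a_k(T)=0$ for every $k$.

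(ii) We use a time iteration in the spirit of \cite{LTT,Mar2}. Rotate by $-\alpha$, so that the target angle is $0$ and the field is $(u\sin\alpha,u\cos\alpha)$. Split $[0,T)$ into consecutive intervals of lengths $T_n=\frac T3(\frac23)^n$, $n\geqslant0$. Let $\theta^n$ be the angle at the start of the $n$-th interval, and let $\delta_n=\|\theta^n\|_{H^2}$. On that interval use $u=L_{T_n}\theta^n/\cos\alpha$, so that the linearized solution ends at $0$.

By (i) and Lemma~\ref{lem-wp}(ii), there is $B=B(T)>0$ such that, on the $n$-th interval,
\[\delta_n+\|H\|_{L^\infty}\leqslant e^{B(3/2)^n}\delta_n,\qquad\|u\|_{C^j}\leqslant C_je^{B(3/2)^n}\delta_n,\qquad\delta_{n+1}\leqslant e^{B(3/2)^n}\delta_n^2 .\]
The last inequality requires $e^{B(3/2)^n}\delta_n\leqslant\delta_*$. Set $\delta_T=e^{-2B}\min(1,\delta_*)$. By induction, this requirement is met at each step and
\[\delta_n\leqslant\delta\,e^{2B}e^{-2B(3/2)^n}.\]
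On the $n$-th interval, $\|\theta\|_{H^2}$ and $\|u\|_{C^j}$ are therefore at most $C_{T,j}\,\delta\,e^{-B(3/2)^n}$. Hence $u\in\cU_T$, and the trajectory extends continuously to $t=T$ with $\theta(T)=0$.

The displacement during the $n$-th interval is continuous in $\theta^0$ and has modulus at most $C_T\delta^2e^{-2B(3/2)^n}$. Summing over $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-sign}]
Suppose that $Q\geqslant0$ on the space in question. The case $Q\leqslant0$ is treated by replacing $K$ with $-K$. We will show that $K$ is analytic up to $t=0$, which forces a flat function to vanish.

Let $t_0=T/3$ and let $v\in C_c^\infty(0,t_0)$ be arbitrary. Solve \eqref{lin} from $0$ with the control $v$. At time $2t_0$ the state $\theta^v$ has modes
\[a_k^v=b_k\int_0^{t_0}e^{-\lambda_k(2t_0-t)}v(t)\dd t .\]
The control $u=v+(L_{t_0}\theta^v)(\cdot-2t_0)$ steers \eqref{lin} from $0$ to $0$. On $[2t_0,3t_0]$, both $|u|$ and $\|\bar\theta\|_{H^2}$ are at most $C_T\|\theta^v\|_{H^2}$. By \eqref{Q} and \eqref{norms},
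\[0\leqslant2Q(u)\leqslant2Q(v)+C_T\sum_kk^6(a_k^v)^2=\int_0^{t_0}\!\!\int_0^{t_0}P(t,t')\,v(t)v(t')\dd t\dd t',\]
where
\[P(t,t')=K(|t-t'|)+R(t+t'),\qquad R(z)=C_T\sum_kk^6b_k^2\,e^{-\lambda_k(4t_0-z)} .\]
So $P$ is a symmetric positive semidefinite kernel on $(0,t_0)^2$, and no constraint on $v$ remains.

The function $R$ is holomorphic and bounded for $\operatorname{Re}z\leqslant3t_0$. Hence $|R^{(i)}|\leqslant C_T\,i!\,t_0^{-i}$ on $[0,2t_0]$ for all $i$. By Lemma~\ref{lem-K}(ii), $K(|t-t'|)$ is smooth, and it vanishes on the diagonal with all its derivatives.

Apply the Cauchy--Schwarz inequality for $P$ to mollifications of the $i$-th derivative of the Dirac mass at $t$ and of the Dirac mass at $t'$. In the limit,
\[|\partial_t^iP(t,t')|^2\leqslant(\partial_t^i\partial_{t'}^iP)(t,t)\;P(t',t')=R^{(2i)}(2t)\,R(2t')\leqslant C_T\,(2i)!\;t_0^{-2i}.\]
Since $(2i)!\leqslant4^i(i!)^2$, we get $|K^{(i)}|\leqslant C_T\,i!\,(2/t_0)^i$ on $(0,t_0)$. As $K$ is flat, Taylor's formula gives $|K(t)|\leqslant C_T(2t/t_0)^i$ for all $i$. Thus $K$ vanishes on $(0,t_0/2)$, and by analyticity on $(0,\infty)$.

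The $\lambda_k$, $k\geqslant1$, are distinct, so $b_kc_k=0$ for all $k$. By \eqref{D}, $\langle m,\varphi_k''\rangle=0$ for all $k$. The $\varphi_k$ span a dense subspace of $H^2$, so the $\varphi_k''$ span a dense subspace of $L^2$. Hence $m=0$, which contradicts \eqref{D}.
\end{proof}

\section{The thrust kernel and the spectral condition}\label{sec-rest}

\begin{proof}[Proof of Lemma~\ref{lem-K}]
Extend $m$ by zero to $\RR$ and let $\mu$ be its derivative. This is a finite measure on $[0,1]$, with $\mu(\{0\})=M_0$ and $\mu(\{1\})=-M_1$. We have $b_k=-\int\varphi_k\dd\mu$ and $c_k=-\int\varphi_k'\dd\mu$. Let $G_t(s,s')=\sum_{k\geqslant0}e^{-\lambda_kt}\varphi_k(s)\varphi_k(s')$ be the kernel of $e^{-tA}$. Then
\begin{equation}\label{KG}
K(t)=\iint\Gamma_t(s,s')\dd\mu(s)\dd\mu(s'),\qquad\Gamma_t=\tfrac12(\partial_s+\partial_{s'})G_t .
\end{equation}
The function $\Gamma_t$ is symmetric, and the parity of the modes gives
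\begin{equation}\label{odd}
\Gamma_t(1-s,1-s')=-\Gamma_t(s,s').
\end{equation}
In particular, $\Gamma_t(0,1)=\Gamma_t(1,0)=0$.

\smallskip
\emph{Step 1: the interior.} Let $I\subset(0,1)$ be a compact interval. We show that $\Gamma_t(s,s')$ is flat at $t=0$, uniformly for $s\in[0,1]$ and $s'\in I$.

Let $g_t(s)=t^{-1/4}g(t^{-1/4}s)$ be the fundamental solution of $\partial_t+\partial_s^4$ on $\RR$. Here $g$ is the Schwartz function with Fourier transform $e^{-\omega^4}$. Choose $\chi\in C_c^\infty(0,1)$ equal to $1$ near $I$, and set
\[f(t,s,s')=-(\partial_t+\partial_s^4)\bigl(\chi(s)g_t(s-s')\bigr).\]
Each term of $f$ contains a derivative of $\chi$. For $s'$ near $I$, the distance $|s-s'|$ is bounded below on the support of these derivatives. So $f$ is smooth up to $t=0$, where it vanishes with all its derivatives. We have
\[V(t,\cdot,s'):=G_t(\cdot,s')-\chi\,g_t(\cdot-s')=\int_0^te^{-t'A}f(t-t',\cdot,s')\dd t',\]
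because the coefficients of both sides on each $\varphi_k$ solve the same linear ODE and tend to $0$ as $t\to0$.

In this integral, derivatives in $t$ and $s'$ fall on $f$ without boundary terms. Moreover, $e^{-t'A}$ is uniformly bounded on $H^2$, which embeds in $C^1$. Hence $\partial_sV$ and $\partial_{s'}V$ are uniformly flat. Since $\partial_s+\partial_{s'}$ annihilates $g_t(s-s')$,
\[2\Gamma_t(s,s')=(\partial_s+\partial_{s'})V+\chi'(s)\,g_t(s-s').\]
The last term is also uniformly flat, and the claim follows.

\smallskip
\emph{Step 2: proof of (ii).} Suppose that \eqref{S} holds on $(0,s_0)$, with $s_0<\frac12$. Let $\mu_e$ be the derivative of $m\mathbf 1_{(0,s_0)\cup(1-s_0,1)}$, and let $\mu_i=\mu-\mu_e$. Then $\mu_i$ is supported in $[s_0,1-s_0]$.

The measure $\mu_e\otimes\mu_e$ is invariant under $(s,s')\mapsto(1-s,1-s')$. By \eqref{odd}, it contributes nothing to \eqref{KG}. Therefore
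\[K(t)=\iint\Gamma_t(s,s')\dd(2\mu_e+\mu_i)(s)\dd\mu_i(s'),\]
which is flat by Step~1.

\smallskip
\emph{Step 3: proof of (i).} For $\operatorname{Re}p\geqslant1$, the Laplace transform of $\Gamma_t$ is
\[\widetilde\Gamma_p(s,s')=\sum_{k\geqslant1}\frac{\varphi_k'(s)\varphi_k(s')+\varphi_k(s)\varphi_k'(s')}{2(p+\lambda_k)} .\]
By \eqref{sum} with $T=1/|p|$, the function $p^{1/2}\widetilde\Gamma_p$ is uniformly bounded. We compute its pointwise limit as $|p|\to\infty$.

If $s$ or $s'$ is interior, then by Step~1 the function $t\mapsto\Gamma_t(s,s')$ vanishes at $0$ and has a bounded derivative on $[0,\infty)$. So $\widetilde\Gamma_p(s,s')=\cO(1/|p|)$, and the limit is $0$. It is also $0$ at $(0,1)$ and $(1,0)$.

At $(0,0)$, use $\varphi_k(0)\varphi_k'(0)=-4\sigma_k\beta_k$ for $k\geqslant2$, and put $\Phi_p(\beta)=\beta/(p+\beta^4)$. The total variation of $\Phi_p$ on $(0,\infty)$ is $\cO(|p|^{-3/4})$. By \eqref{asym},
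\begin{align*}
\widetilde\Gamma_p(0,0)&=-4\sum_{k\geqslant1}\Phi_p\bigl((k-\tfrac12)\pi\bigr)+\cO(|p|^{-1})\\
&=-\frac4\pi\int_0^\infty\Phi_p(\beta)\dd\beta+\cO(|p|^{-3/4})=-p^{-1/2}+\cO(|p|^{-3/4}).
\end{align*}
The limit is thus $-1$ at $(0,0)$, and $+1$ at $(1,1)$ by \eqref{odd}. Dominated convergence with respect to $|\mu|\otimes|\mu|$ gives $p^{1/2}\widetilde K(p)\to M_1^2-M_0^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{generic}]
(a) As a function of $s_*$,
\[b_k(s_*)=\langle m_0,\varphi_k'\rangle+J\bigl(\varphi_k(s_*)-\varphi_k(0)\bigr).\]
Since $\varphi_k$ has unit norm and zero mean, $\sup_{[0,1]}|b_k|\geqslant|J|$. For $k\geqslant2$, $b_k$ is a combination of five exponentials, with exponents $0$, $\pm\beta_k$ and $\pm i\beta_k$.

The Tur\'an--Nazarov inequality \cite{Naz} states the following. If $f(s)=\sum_{l=1}^nf_le^{\gamma_ls}$ and $\Omega\subset[0,1]$ has positive measure, then
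\[\sup_{[0,1]}|f|\leqslant e^{\max_l|\operatorname{Re}\gamma_l|}\,(C/|\Omega|)^{n-1}\sup_\Omega|f|,\]
where $C$ is an absolute constant. Hence the set $\{|b_k|\leqslant e^{-k^2}\}$ has measure at most $C(e^{\beta_k-k^2}/|J|)^{1/4}$, which is summable in $k$.

By the Borel--Cantelli lemma, almost every $s_*$ satisfies $|b_k(s_*)|>e^{-k^2}$ for all large $k$. Each $b_k$, $k\geqslant1$, is a nonzero entire function and so has finitely many zeros in $[0,1]$. This proves (a).

(b) Here $b_1=-2/\sqrt3$, and $b_k=2\varphi_k(\frac13)-2-2(-1)^k$ for $k\geqslant2$. Rewrite \eqref{modes} as
\[\varphi_k(s)=\sqrt2\cos\bigl(\beta_ks+\tfrac\pi4\bigr)+(1-\sigma_k)\sin\beta_ks+\tfrac{1+\sigma_k}2e^{-\beta_ks}+\tfrac{1-\sigma_k}2e^{\beta_ks}.\]
By \eqref{asym},
\[\Bigl|\varphi_k(\tfrac13)-\sqrt2\cos\frac{(4k+1)\pi}{12}\Bigr|\leqslant1.02\,e^{-\beta_k/3}+1.5\,e^{-2\beta_k/3}+4.5\,e^{-\beta_k}<0.32 .\]
Since $4k+1$ is odd, the cosine term has modulus between $\sqrt2\cos\frac{5\pi}{12}>0.36$ and $\sqrt2$. Thus $0.04<|\varphi_k(\frac13)|<1.74$, and $|b_k|>0.08$ for all $k$.
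\end{proof}

\section{Conclusion}

For a magnetization that is constant near each end and satisfies \eqref{D}, the scale of properties STLC($q$) introduced in \cite{GLMP} collapses: either all of them hold or none does. With anisotropic drag, the alternative is decided by comparing $|M_0|$ with $|M_1|$.

From the point of view of control theory, the closest earlier results concern other equations. Drifts measured by a fractional Sobolev norm were found by Marbach \cite{Mar1} for a Burgers equation, and by Beauchard and Marbach \cite{BM} for nonlinear heat equations. The proof of Theorem~\ref{th-neg} follows their strategy of comparing a coercive quadratic form with the remainder, here for two controls that are only bounded. That quadratic terms can restore STLC with one input, which cannot happen in finite dimension, was discovered in \cite{BM} for a specially constructed nonlinearity, and shown in \cite{BMP} for a Schr\"odinger equation. Theorem~\ref{th-pos} also belongs to the power series method \cite[Ch.~8]{Cor}. Its two directions of motion come from Lemma~\ref{lem-sign}, which needs no computation of the thrust. That lemma combines the flatness of $K$ with the classical principle that a positive definite kernel is as regular as it is on its diagonal.

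For locomotion, the results show that the finite field bound of the two-link model does not carry over to a flexible filament with unbalanced ends. They also give a design rule within this model: magnetize the two tips equally in modulus, and choose the interior so that \eqref{D} holds. We have not treated profiles with $|M_0|=|M_1|$ that violate \eqref{S} or \eqref{D}, the best value of $T_q$, or nonlocal hydrodynamics.

\end{document}
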